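# All-subsets cross-validation in semiparametric time series regression: a sharp threshold for the number of Gaussian candidate regressors

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Leave-one-out cross-validation over all subsets of $q$ candidates identifies the nonparametric regressors of a partially linear model when $q$ is fixed. This paper determines how large $q$ may be. The model is a stable partially linear autoregression with independent standard Gaussian inputs, a smooth nonparametric component of fixed dimension and sub-Gaussian errors. With $T$ observations and $q/T\to\alpha$, there is an explicit threshold $\alpha_*$. For normal errors it is the transfer entropy from the inputs to the response, in bits. Below the threshold, the uniform kernel with a nearest neighbour default selects exactly the true regressors. Above it, about half of all candidates are selected, and the forecast is no better than one that ignores the inputs. The failure follows from a limit theorem for stationary ergodic sub-Gaussian series with continuous, interval-supported marginals: the best score attained by large subsets of independent Gaussian noise regressors converges to a distortion-rate function. The normal kernel has the same threshold for the size of the selected model, but it can fail to select exactly below it.

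*Key words and phrases:* Cross-validation, nonlinear time series, partially linear model, phase transition, rate-distortion function, variable selection.

## 1. Introduction

A basic task in nonlinear time series analysis is to decide which of many candidate variables should enter the regression function. Kernel estimates deteriorate quickly as regressors are added. One remedy is to make part of the model linear, and another is to select variables. Gao and Tong (2002) combined the two in the model

$$Y_t=U_t^\tau\beta+\phi(X_{tD_0})+e_t,\qquad t=1,\dots,T. \tag{1.1}$$

Here $U_t\in R^p$, $X_t\in R^q$, and $X_{tD_0}$ is the subvector of $X_t$ indexed by an unknown set $D_0$. They estimate $D_0$ by minimising the leave-one-out cross-validation score, CV1, over all subsets and over the bandwidth.

In linear regression, CV1 keeps superfluous regressors with positive limiting probability (Shao 1993). For nonparametric regressors it is consistent without any penalty (Zhang 1991; Cheng and Tong 1992; Vieu 1994; Yao and Tong 1994; Gao and Tong 2002). These consistency theorems all fix $q$. Dimension reduction matters most when $q$ is large, however, and then one sample is used to compare $2^q-1$ models.

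Existing results for large $q$ do not say when this comparison breaks down. Comminges and Dalalyan (2012) showed that other procedures can select consistently when $|D_0|$ is bounded and $\log q$ is small relative to $T$. Ferraty and Hall (2015) used CV1 within a greedy search that has a stopping threshold. Conn and Li (2019) obtained oracle inequalities for $K$-fold cross-validation. For exhaustive search with a hold-out sample, Ng (1998) gave an error bound that is informative when $q$ is small relative to $T$. Overfitting by subset search has also been documented empirically (Reunanen 2003).

This paper finds the breakdown point of the unrestricted search when the irrelevant candidates are independent standard Gaussian variables. The results have three features.

(i) They give the exact amount of overfitting. For a stationary ergodic series satisfying marginal conditions, the best score among subsets with many noise regressors converges to Shannon's distortion-rate function at rate $\lim q/T$. Each noise regressor is worth one bit.

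(ii) They give a sharp threshold for selection in a partially linear autoregression with white Gaussian inputs. For normal errors and the uniform kernel, CV1 is consistent if

$$\lim q/T<I(X_t;Y_t\mid Y_{t-1},Y_{t-2},\dots),$$

and inconsistent if the reverse inequality holds. The right side is the transfer entropy of Schreiber (2000), in bits.

(iii) They show that the failure is abrupt. Just below the threshold no noise regressor is selected by that procedure. Just above it, half of them are.

The mechanism involves *hubs*, which are observations that serve as nearest neighbours of many others (Radovanović, Nanopoulos and Ivanović 2010). A subset of noise regressors can create a few hubs and send each observation to a hub with a similar response. The subset then acts as a lossy code for the data. The link between exponentially many sequential predictors and rate-distortion theory is due to Weissman and Merhav (2003). Venkataramanan, Joseph and Tatikonda (2014) built optimal lossy codes from subsets of Gaussian columns by linear regression. The difficulty here is that leave-one-out fits are neither sequential predictors nor independent codewords.

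Section 2 states the criterion and the theorems. Section 3 gives examples, and Section 4 discusses the limits of the results. The proofs are in Appendices A–C.

## 2. CV criterion with many candidate regressors

Throughout, $p\ge0$ and $d=|D_0|$ are fixed, $q$ depends on $T$, and $x_t=X_{tD_0}$. Let $Y$ be the vector of responses and $U$ the matrix with rows $U_t^\tau$.

For a nonempty $D\subseteq\{1,\dots,q\}$, put $\rho_{ts}=\|X_{tD}-X_{sD}\|^2$. Let $W(D,h)$ be the $T\times T$ matrix with zero diagonal, unit row sums, and off-diagonal entries proportional within each row to

$$\exp\{-\rho_{ts}/(2h^2)\}\qquad\text{or}\qquad 1\{\rho_{ts}\le\max(h^2,\min_{l\ne t}\rho_{tl})\}.$$

We call these the *normal kernel* and the *uniform kernel*. The latter uses the nearest neighbour when its window is empty. Criterion (2.8) of Gao and Tong (2002), with unit weight function, is

$$\mathrm{CV1}(D,h)=\min_{b\in R^p}\frac1T\|(I-W(D,h))(Y-Ub)\|^2. \tag{2.1}$$

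The bandwidth ranges over a nonrandom set $H_{TD}$ that contains $T^{-1/(4+|D|)}$ and has at most $T^C$ elements, for a fixed $C$. Let $(\hat D,\hat h)$ minimise (2.1) over all nonempty $D$ and all $h\in H_{TD}$, and let $\hat\beta$ be the corresponding $b$.

The distortion-rate function of a random variable $V$ is

$$\Delta_V(r)=\inf\{E(V-\hat V)^2: I(V;\hat V)\le r\},$$

where mutual information is measured in bits.

### 2.1. The score attained by noise regressors

ASSUMPTION 2.1. (i) The series $(Y_t,U_t,x_t)$ is strictly stationary and ergodic, with sub-Gaussian marginals and a law not depending on $T$. Every nonzero linear combination of $Y_t$ and the components of $U_t$ has a density, and its support is an interval.

(ii) The variables $X_{tj}$, $j\notin D_0$, are i.i.d. $N(0,1)$ and independent of that series.

(iii) $q/T\to\alpha<\infty$.

THEOREM 2.1. *Let Assumption 2.1 hold with $\alpha>0$. For either kernel,*

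$$\min\{\mathrm{CV1}(D,h):|D\setminus D_0|\ge T^{0.9},\ h\in H_{TD}\}\ \to_p\ \inf_{b}\Delta_{Y_t-U_t^\tau b}(\alpha).$$

REMARK 2.1. Neither model (1.1) nor a mixing rate is assumed. Both $U_t$ and $x_t$ may consist of lagged responses. The limit depends only on the marginal law of $(Y_t,U_t)$.

### 2.2. The threshold for consistent selection

ASSUMPTION 2.2. (i) $Y_t$ is the stationary solution of (1.1) with $U_t=(Y_{t-1},\dots,Y_{t-p})^\tau$, and $1-\sum_j\beta_jz^j\ne0$ for $|z|\le1$.

(ii) The $X_t$ are i.i.d. $N(0,I_q)$, and $q/T\to\alpha<\infty$.

(iii) The $e_t$ are i.i.d., sub-Gaussian and independent of the inputs, with mean zero and variance $\sigma^2$. They have a density, and their support is an interval.

(iv) The function $\phi$ is twice continuously differentiable with bounded first and second derivatives, and it depends on each of its $d\ge1$ arguments.

Put $\zeta_t=\phi(x_t)+e_t$. The function $\Delta_\zeta$ decreases continuously and strictly from $\mathrm{Var}\,\zeta_t>\sigma^2$ to zero. There is therefore a unique $\alpha_*\in(0,\infty)$ with

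$$\Delta_\zeta(\alpha_*)=\sigma^2. \tag{2.2}$$

Let $\hat Y_{T+1}$ be $U_{T+1}^\tau\hat\beta$ plus the kernel average of the $Y_s-U_s^\tau\hat\beta$ at $X_{T+1,\hat D}$, with bandwidth $\hat h$. The following is the main result.

THEOREM 2.2. *Let Assumption 2.2 hold. For either kernel,*

$$\mathrm{CV1}(\hat D,\hat h)\to_p\min\{\sigma^2,\Delta_\zeta(\alpha)\}.$$

*(i) Suppose $0\le\alpha<\alpha_*$. For the uniform kernel, $P(\hat D=D_0)\to1$. For the normal kernel, $P(D_0\subseteq\hat D,\ |\hat D|\le d+T^{0.9})\to1$.*

*(ii) Suppose $\alpha>\alpha_*$. For either kernel, $|\hat D|/q\to_p1/2$ and*

$$E\{(Y_{T+1}-\hat Y_{T+1})^2\mid\text{sample}\}\ge\sigma^2+\mathrm{Var}\,\phi(x_t)-o_p(1).$$

The lower bound in (ii) is the error of the best forecast that ignores $X_{T+1}$.

COROLLARY 2.1. *If, in addition, the errors are normal, then*

$$\alpha_*=I(X_t;Y_t\mid Y_{t-1},Y_{t-2},\dots).$$

REMARK 2.2. Example 3.3 shows that the distinction between the kernels in (i) is real. The proof also shows that (i) holds for every finite $\alpha$ if the search is confined to $|D|\le m_T$, where $d\le m_T=o(T)$.

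## 3. Examples

EXAMPLE 3.1. Under Assumption 2.2, let $\phi$ be linear and the errors normal, and put $R^2=\mathrm{Var}\,\phi(x_t)/\mathrm{Var}\,\zeta_t$. Then $\Delta_\zeta(\alpha)=4^{-\alpha}\mathrm{Var}\,\zeta_t$, so

$$\alpha_*=-\tfrac12\log_2(1-R^2).$$

| $R^2$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| $\alpha_*$ | 0.076 | 0.208 | 0.500 | 1.000 | 1.661 |

For a given variance, the normal law has the largest distortion-rate function. These values are therefore upper bounds on $\alpha_*$ for every $\phi$ and every error law allowed by Assumption 2.2.

EXAMPLE 3.2. Let $Y_t=aY_{t-1}+e_t$ with $0<|a|<1$ and normal errors. Take $p=0$ and $x_t=Y_{t-1}$, so that the lag enters nonparametrically. By Theorem 2.1, large subsets of noise regressors attain the score $4^{-\alpha}\sigma^2/(1-a^2)$. This falls below the innovation variance once $\alpha>-\frac12\log_2(1-a^2)$.

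EXAMPLE 3.3. Take $p=0$, $d=1$, $\phi=\tanh$, $e_t\sim N(0,1)$, the normal kernel and $H_{TD}=\{T^{-1/(4+|D|)}\}$. Then $P(\hat D=D_0)\to0$ for every $\alpha>0$. The reason is that two normal weights reproduce a logistic curve exactly, and noise regressors can isolate two suitable observations. The proof is at the end of Appendix C.

## 4. Discussion

Under Assumption 2.2, a superfluous nonparametric regressor is costly enough to protect CV1 with the uniform kernel against all small subsets. That cost is bounded, whereas the gain from searching large subsets grows with $q/T$. The threshold (2.2) is the point at which the gain overtakes the cost. A score below $\sigma^2$ is then produced entirely by the search.

The results have several limits. The noise regressors are Gaussian and independent over time, so they cannot be lags of one series. Exact selection is proved for white exogenous inputs, with lagged responses in the linear part only. The case $\alpha=\alpha_*$ is left open. Some error terms in the proofs decay only logarithmically, and no finite-sample accuracy is claimed. The subsequent selection of linear regressors is not considered.

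## APPENDIX A

Below, $C$ and $c$ are positive constants that may change at each appearance, and w.h.p. means with probability tending to one. For a subset $D$ we write

$$S=D\setminus D_0,\qquad k=|S|,\qquad z_t=X_{tS}.$$

The matrix of all noise regressors is $Z$. "Most rows" means all but $o_p(T)$ rows, uniformly over the pairs $(D,h)$ under discussion. W.h.p. $\|(Y_t,U_t,x_t)\|\le\log T$ for all $t\le T$, and we use this without further comment.

We use standard facts on $\Delta_V$ (Berger 1971). If $V$ has a density and finite variance, $\Delta_V$ is positive, convex and continuous on $[0,\infty)$, and it decreases strictly from $\mathrm{Var}\,V$ to zero. By coupling and data processing, $\Delta_V^{1/2}(r)$ is 1-Lipschitz in the law of $V$ for the quadratic Wasserstein distance. Homogeneity and compactness of the unit sphere then give

$$\Delta_{Y_t-U_t^\tau b}(r)\ge c_r(1+\|b\|^2),\qquad c_r>0. \tag{A.1}$$

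The first lemma combines the smallest-last ordering of Matula and Beck (1983) with the entropy argument of Marton (1986).

LEMMA A.1. *Let $M$ be a square matrix with zero diagonal and $\sum_s|M_{ts}|\le1$ for all $t$.*

*(i) After a reordering of the indices, $M=L+N$, where $L$ is strictly lower triangular and $N$ is strictly upper triangular with absolute column sums at most one. In particular $\|N\|\le1$.*

*(ii) Let the $\varepsilon_t$ be independent with $Ee^{s\varepsilon_t}\le e^{\kappa^2s^2/2}$ for all $s$. Let $g=a+M\varepsilon$ with $a$ nonrandom. For $0<\lambda\le1$ and $u>0$,*

$$P\{|\langle\varepsilon,g\rangle|>\lambda\|g\|^2+6\kappa^2u/\lambda\}\le2e^{-u}.$$

*Proof.* (i) Every principal submatrix has a column with absolute sum at most one. Place that index last and repeat. The norm bound is the Schur test.

(ii) Take $\kappa=1$. Let $B$ be the event $\langle\varepsilon,g\rangle>\lambda\|g\|^2+6u/\lambda$, and suppose $P(B)>0$. In this proof, expectations are taken under $P(\cdot\mid B)$, which has relative entropy $\mathcal K=-\log P(B)$.

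Put $\mu_t=E(\varepsilon_t\mid\varepsilon_s,s<t)$ and $\mu_t'=E(\varepsilon_t\mid\varepsilon_s,s>t)$. Moving the mean of $\varepsilon_t$ to $\mu$ costs relative entropy at least $\mu^2/2$. The chain rule therefore gives $E\|\mu\|^2\le2\mathcal K$ and $E\|\mu'\|^2\le2\mathcal K$.

Let $f=a+L\varepsilon$. Triangularity gives $E\langle f,N\varepsilon\rangle=E\langle f,N\mu\rangle$, so

$$E\|g\|^2\ge\tfrac12E\|f\|^2+E\|N\varepsilon\|^2-4\mathcal K.$$

It also gives

$$E\langle\varepsilon,g\rangle=E\langle\mu,f\rangle+E\langle\mu',N\varepsilon\rangle\le\tfrac\lambda2E\|f\|^2+\lambda E\|N\varepsilon\|^2+\frac{3\mathcal K}{2\lambda}\le\lambda E\|g\|^2+\frac{6\mathcal K}{\lambda}.$$

Hence $\mathcal K>u$. The other sign is treated in the same way. ∎

With $\lambda=1/2$, the lemma shows that with probability at least $1-2e^{-u}$,

$$\|\varepsilon\|^2-12\kappa^2u\le\|\varepsilon-g\|^2\le\|\varepsilon\|^2+2\|g\|^2+12\kappa^2u. \tag{A.2}$$

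LEMMA A.2. *Let $R_1,\dots,R_T$ be independent, and let $i$ range over at most $e^{CT_v}$ indices. For $|F|=T_v$ and $t\in F$, let $B_{iFt}$ be an event determined by $R_t$ and $(R_s)_{s\notin F}$. Suppose that its conditional probability given $(R_s)_{s\notin F}$ is at most $\epsilon<1$. Then*

$$E\max_i\operatorname*{ave}_{F,\,t\in F}1(B_{iFt})\le\frac{C+1}{\log(1/\epsilon)}.$$

*Proof.* Put $\lambda=\log(1/\epsilon)$. Conditional independence gives $E\exp\{\lambda\sum_{t\in F}1(B_{iFt})\}\le2^{T_v}$. Average over $F$ by Jensen's inequality, sum over $i$, and take logarithms. ∎

Unless stated otherwise, $R_t$ is row $t$ of $Z$, $i=(D,h)$ and $T_v=\lfloor T/2\rfloor$. For a given $t$, the set $J=F^c$ is then a random subset of the other rows. It contains two specified rows with probability at least $1/5$. It contains at least half of a specified set with probability at least $1/2$.

Suppose that a fresh Gaussian point has some defect relative to $J$ with probability $o(1)$. Suppose also that a defect of row $t$ relative to all other rows implies the defect relative to $J$, with probability bounded below. Then most rows are free of it. We call this argument *halving*.

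The properties in the next lemma pass to subsets of rows. We always include in $B_{iFt}$ the requirement that the rows in $J$ have them.

LEMMA A.3. *Fix $\delta>0$ and an even integer $k_0>1+3/\delta$. W.h.p. the following hold for all nonempty $S$.*

*(a) $\max|Z_{tj}|\le\log T$ and $\|Z\|\le C\sqrt T$.*

*(b) If $k\ge T^{0.9}$, all $\|z_s\|^2$ and all $\|z_s-z_{s'}\|^2$, $s\ne s'$, exceed $ck^3/T^2$.*

*(c) If $k\ge k_0$, each ball of radius $\sqrt k\,T^{-\delta}$ centred at some $z_s$ contains fewer than $k_0$ of the points.*

*(d) No interval of length $(\log T)^{-1/4}$ contains $\delta T$ of the norms $\|z_s\|$.*

*Proof.* Part (a) is standard.

For (b), the number of columns with $|Z_{sj}-Z_{s'j}|\le c_1k/T$ is binomial, with mean at most $k/4$ if $c_1$ is small. It exceeds $k/2$ with probability at most $e^{-k/12}$. Sum over $s,s',k$. The norms are treated likewise.

If (c) fails, there are $k_0$ rows that agree to within $CT^{-\delta}$ in $k_0/2$ columns. This has probability at most $T^{k_0}q^{k_0/2}(CT^{-\delta})^{(k_0-1)k_0/2}\to0$.

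The density of $\|z_s\|$ is at most one. Thus (d) fails with probability at most $2^{q+T}\{2(\log T)^{-1/4}\}^{\delta T-1}\to0$. ∎

LEMMA A.4. *Fix a subfamily of the points $z_s$ satisfying Lemma A.3, and let $z\sim N(0,I_k)$. Put $n(u)=\#\{s:\|z-z_s\|^2\le u\}$ and $\eta_0=\log^3T$.*

*(a) Suppose that each ball of radius $r$ centred at some $z_s$ contains fewer than $m$ of the points. For any constants $o_s$ and $\eta>0$, the probability that $m$ of the numbers $o_s+\|z-z_s\|^2$ lie within $\eta$ of their minimum is at most $Cm\eta\sqrt k\,r^{-2}\log^2T$.*

*(b) If $k\ge T^\gamma$ for a fixed $\gamma>0$, then with probability $1-o(1)$, uniformly in $h$,*

$$n(h^2)-n(h^2-\eta_0)\le k^{-1/4}\{1+n(h^2)\}.$$

*Proof.* (a) Let $\pi_s$ be probabilities proportional to $\exp\{-(o_s+\|z-z_s\|^2)/\eta\}$, and put $\bar z=\sum\pi_sz_s$. Differentiation in $z$ and Gaussian integration by parts give

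$$\eta^{-1}E\sum_{s,s'}\pi_s\pi_{s'}\|z_s-z_{s'}\|^2=E\operatorname{div}\bar z=E\langle z,\bar z\rangle\le E\max_s\langle z,z_s\rangle\le C\sqrt k\log^2T.$$

On the event in question, $m$ points have $\pi_s\ge e^{-1}\max\pi$. Each of the balls misses one of them and has mass at most $(m-1)\max\pi$. Its complement therefore has mass at least $1/(em)$, and the double sum is at least $r^2/(em)$. Apply Markov's inequality.

(b) Put $\lambda=4\eta_0/k$. With probability at least $1-1/T$, we have $\|z\|^2\ge k/2$ and $\max_s\langle z,z_s\rangle\le k/8$. Replacing $z$ by $(1-\lambda)z$ then lowers every squared distance by at least $\eta_0$. It changes the law of $z$ by at most $C\lambda\sqrt k$ in total variation. Hence

$$E\log\frac{1+n(h^2)}{1+n(h^2-\eta_0)}\le C(\eta_0k^{-1/2}+T^{-1})\log T.$$

The logarithm is at least $\{n(h^2)-n(h^2-\eta_0)\}/\{1+n(h^2)\}$, so Markov's inequality applies. ∎

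Write $n_t(u)=\#\{s\ne t:\|z_t-z_s\|^2\le u\}$.

LEMMA A.5. *(a) If $k\ge T^\gamma$, most rows satisfy*

$$n_t(h^2)-n_t(h^2-\eta_0)\le2k^{-1/4}\{1+n_t(h^2)\}. \tag{A.3}$$

*(b) If $k\ge T^{0.9}$, then for most rows the two smallest $\|z_t-z_s\|^2$, $s\ne t$, differ by more than $T^{0.1}$.*

*(c) If $k\ge T^{0.9}$, a row having both properties satisfies $\sum_s|W_{ts}(D,h)-W_{ts}(S,h)|\le T^{-0.04}$.*

*Proof.* Part (a) follows from Lemma A.4(b) by halving. Part (b) follows by halving from Lemma A.4(a), with $m=2$ and $r^2=ckT^{-0.2}$.

For (c), passing from $S$ to $D$ adds numbers in $[0,\eta_0]$ to the squared distances. Consider the uniform kernel. If $n_t(h^2)=0$, both rules use the same nearest neighbour. Otherwise (A.3) bounds the sum by $8k^{-1/4}$.

Consider the normal kernel. If $h^2\ge T^{0.05}$, each weight changes by a factor $1+O(\eta_0T^{-0.05})$. Otherwise both rules give all but an exponentially small weight to the same nearest neighbour. ∎

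## APPENDIX B

This appendix proves Theorem 2.1. The first lemma is what makes a leave-one-out fit almost sequential.

LEMMA B.1. *Fix $\epsilon>0$. Uniformly over $k\ge\epsilon T$ and $h$, every matrix $N$ with $0\le N_{ts}\le W_{ts}(S,h)$ and column sums at most one satisfies $\|N\|_F^2=o_p(T)$.*

*Proof.* Fix a small $\delta>0$ and an integer $K$. Put $\eta=(\log T)^{-1/4}$, $u=\sqrt{2\log T}$ and $r_s=\|z_s\|$, so that $r_s\ge c\sqrt T$.

Given $J$, call its $\lceil\delta T\rceil$ points of smallest norm *short*, and let $r_*$ be their largest norm. Call a point of $J$ *long* if $r_s>r_*+\eta$. By Lemma A.3(d), at most $3\delta T$ points of $J$ are not long.

For a fresh $z$, put $G_s=\langle z,z_s\rangle/r_s$. With probability $1-o(1)$, all $G_s\le u$.

By Lemma A.3(a), $\sum_{s'}\operatorname{corr}(G_s,G_{s'})^2\le C$. Each $G_s$ thus has correlation above $1/\log T$ with at most $C\log^2T$ others. Greedy selection gives $K$ disjoint groups of $\lceil T/\log^3T\rceil$ short points, with correlations at most $1/\log T$ within each group.

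By Slepian's inequality, the maximum in each group stochastically dominates the maximum of an equicorrelated Gaussian vector with that correlation. The latter is $u-O_p(\log\log T/\sqrt{\log T})$. With probability $1-o(1)$, therefore, $K$ short points have $G_s\ge u-\eta/4$.

Now $\|z-z_s\|^2-\|z\|^2=r_s^2-2r_sG_s$. This is at most $r_*^2-2r_*u+\eta r_*/2$ for those $K$ points. It is at least $r_*^2-2r_*u+\eta r_*$ for every long point.

Call $t\in F$ bad unless $K$ points of $J$ are nearer to $z_t$ than every long point. Weights are nonincreasing in distance, so $W_{ts}\le1/K$ when $t$ is not bad and $s$ is long. The row and column sums of $N$ are at most one, so

$$\sum_{t\in F}\sum_{s\in J}N_{ts}^2\le\#\{\text{bad }t\}+3\delta T+T/K.$$

Average over $F$. The left side becomes at least $\|N\|_F^2/4$, and the first term on the right becomes $o_p(T)$ by Lemma A.2. Let $\delta\to0$ and $K\to\infty$. ∎

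LEMMA B.2. *Let Assumption 2.1 hold and let $r\ge0$. Let $\mathcal D$ be a nonrandom family of at most $2^{rT+o(T)}$ subsets, each with $k\ge T^{0.9}$. Uniformly over $D\in\mathcal D$, $h\in H_{TD}$ and $b$,*

$$T^{-1}\|(I-W(D,h))(Y-Ub)\|^2\ge(1-o_p(1))\,\Delta_{Y_t-U_t^\tau b}(r).$$

*Proof.* For a unit vector $\theta$, put $V^\theta_t=(Y_t,U_t^\tau)\theta$. By homogeneity and (A.1), it suffices to prove the lower bound $\Delta_{V^\theta}(r)-o_p(1)$ for $T^{-1}\|(I-W)V^\theta\|^2$, uniformly in $\theta$.

*Step 1: removing $x_t$.* Let $\mathcal W$ consist of the matrices obtained from the $W(S,h)$ by setting at most $\epsilon_TT$ rows to zero, where $\epsilon_T\to0$ slowly. It has at most $2^{rT+o(T)}$ members and depends only on $Z$.

Any $o(T)$ rows contribute $o_p(T)$ to $\|V^\theta\|^2$. By Lemma A.5, for each $(D,h)$ there is therefore a $W'\in\mathcal W$ with

$$\|(I-W')V^\theta\|\le\|(I-W(D,h))V^\theta\|+o_p(\sqrt T).$$

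*Step 2: discretisation.* Restrict $\theta$ to a net of mesh $\log^{-2}T$, and round $V^\theta_t$ to a multiple $v_t$ of $1/\log T$. This changes each coordinate of $(I-W')V^\theta$ by $o(1)$. The alphabet has $A=O(\log^2T)$ letters.

Let $P_v$ be the empirical law, or type, of $v$. By the ergodic theorem, it converges to the law of $V^\theta$ in Wasserstein distance, uniformly in $\theta$. Its sub-Gaussian constant stays bounded.

The rows of $Z$ are exchangeable and independent of the series. We may therefore condition on $Z$ and $P_v$, and take $v$ uniform on its type class. This class has at least $(T+1)^{-A}2^{TH(P_v)}$ elements, where $H$ is entropy. It has probability at least $(T+1)^{-A}$ under i.i.d. sampling from $P_v$. The failure probabilities below are exponentially small, so they can be summed over the net.

*Step 3: $k\le\epsilon T$.* There are at most $\exp\{C\epsilon\log(1/\epsilon)T\}$ such matrices. Apply (A.2) under i.i.d. sampling from $P_v$, with $\varepsilon_t$ equal to $v_t$ minus the mean of $P_v$. Then condition on the type class. W.h.p., for all these matrices,

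$$T^{-1}\|(I-W')v\|^2\ge\mathrm{Var}(P_v)-C\epsilon\log(1/\epsilon).$$

*Step 4: $k>\epsilon T$.* Write $W'=L+N$ as in Lemma A.1, and fix $\delta>0$. By Lemma B.1, $N$ has $o(T)$ singular values above $\delta$. Since $\|N\|\le1$ and $\|v\|\le C\sqrt T$, the possible vectors $Nv$ are covered by $e^{o(T)}$ balls of radius $C\delta\sqrt T$.

For each centre $a$, let $\hat v_t$ be the letter nearest to $(Lv+a)_t$. In the order attached to $W'$, this depends only on earlier coordinates of $v$. For some centre,

$$\|v-\hat v\|\le\|(I-W')v\|+C\delta\sqrt T.$$

Fix one such sequential predictor and a joint type $\Pi$ of $(v,\hat v)$. The products $\prod_t\Pi(v_t\mid\hat v_t)$ sum to at most one over all sequences $v$. Hence at most $2^{TH_\Pi(v\mid\hat v)}$ sequences lead to $\Pi$. The joint type therefore has mutual information above $r+\delta$ with probability at most

$$(T+1)^{A+A^2}2^{-(r+\delta)T}.$$

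There are at most $2^{rT+o(T)}$ predictors. W.h.p. they all satisfy $T^{-1}\|v-\hat v\|^2\ge\Delta_{P_v}(r+\delta)$.

Finally let $\delta\to0$ and $\epsilon\to0$. By Dini's theorem, $\Delta_{V^\theta}(r+\delta)\to\Delta_{V^\theta}(r)$ uniformly in $\theta$. ∎

The converse uses a second moment bound followed by concentration, as in Frieze (1990). We need Corollary 3 of Boucheron, Lugosi and Massart (2003). Let $\Phi$ be a function of independent variables, and let $\Phi^{(t)}$ be its value after the $t$th variable is resampled. If $\sum_tE'(\Phi^{(t)}-\Phi)_+^2\le v$ almost surely, where $E'$ averages over the resampling, then

$$P(\Phi<E\Phi-u)\le e^{-u^2/(4v)}. \tag{B.1}$$

The Efron–Stein inequality also gives $\mathrm{Var}\,\Phi\le v$.

LEMMA B.3. *Let Assumption 2.1 hold with $\alpha>0$. Fix $b$ and $\delta>0$, and put $V_t=Y_t-U_t^\tau b$. W.h.p. there is a set $S$ of noise regressors, with $k=q/2+o(T)$, such that*

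$$T^{-1}\|(I-W(S,T^{-1/(4+k)}))V\|^2\le\Delta_V(\alpha)+4\delta.$$

*Proof. Step 1: the hubs.* Condition on the series. We use the continuity of $\Delta_V$ and quantise the output of a nearly optimal channel. This gives finitely many points $y_a$ in the support of $V_t$, a channel $Q(a\mid v)$, positive rational probabilities $\nu_a$ and a number $r<\alpha$. Under the stationary law they satisfy

$$E\sum_aQ(a\mid V_t)(V_t-y_a)^2<\Delta_V(\alpha)+\delta,\qquad E\sum_aQ(a\mid V_t)\log_2\frac{Q(a\mid V_t)}{\nu_a}<r. \tag{B.2}$$

Let $m$ be a large fixed integer with every $m\nu_a$ an integer. By the ergodic theorem we can choose $m$ rows, the hubs, of which $m\nu_a$ carry the label $a$ and have $V_l=y_a+o(1)$. Number them $1,\dots,m$.

*Step 2: a family of subsets.* For a set $S$ of columns, let $\Gamma_S=(2/q)(\langle X_{lS},X_{l'S}\rangle)_{l,l'\le m}$. W.h.p. the hub rows determine a family $\mathcal F$ of at least $2^{rT}$ sets such that

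$$k=q/2+o(T),\qquad\Gamma_S=I+o(1),\qquad\big|\|z_l\|^2-k+T^{0.7}\big|\le1\quad(l\le m), \tag{B.3}$$

$$0\preceq\Gamma_{S\cap S'}\preceq\varrho I\quad(S\ne S'), \tag{B.4}$$

where $\varrho<1$ does not depend on $m$.

To construct it, reserve $\lceil T^{0.8}\rceil$ columns. Say that column $j$ has type $(l,\pm)$ if the vector $(Z_{l'j}^2-1)_{l'\le m}$ is within $\ell_1$ distance $1/2$ of $\pm$ the $l$th unit vector. W.h.p. the reserve contains at least $cT^{0.8}$ columns of each type.

By Chebyshev's inequality, w.h.p. at least half of the subsets of unreserved columns have $k=q/2+o(T)$ and hub Gram matrix $kI+O(T^{0.6})$. For each such subset, consider the discrepancies $\|z_l\|^2-k+T^{0.7}$. While one of them exceeds 1 in absolute value, add a reserved column of the opposing type. Each addition lowers their $\ell_1$ norm by at least $1/2$. The process ends after $O(T^{0.7})$ steps and gives $2^{q-o(T)}$ distinct sets satisfying (B.3).

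Thin these greedily so that any two differ in at least $2\epsilon T$ columns. For a small $\epsilon$ not depending on $m$, at least $2^{rT}$ sets remain.

Apply the uniform law of large numbers to slabs in $R^m$. W.h.p., for every unit vector $w$, at most $\epsilon T/2$ columns have $|\sum_lw_lZ_{lj}|\le\epsilon/(4\alpha)$. Thus $\Gamma_E\succeq c(\epsilon,\alpha)I$ whenever $|E|\ge\epsilon T$. One of $S\setminus S'$ and $S'\setminus S$ is this large. Since $\Gamma_{S\cap S'}=\Gamma_S-\Gamma_{S\setminus S'}$, and symmetrically, (B.4) follows.

*Step 3: near independence of labels.* Condition also on the hub rows. For $t>m$, let $a_t(S)$ be the label of the hub nearest to $z_t$. By (B.3), that hub maximises the coordinates of an $N(0,\Gamma_S)$ vector, up to offsets of order $T^{-1/2}$. The vectors for $S$ and $S'$ have cross-covariance $\Gamma_{S\cap S'}$.

By compactness, the joint law of the two labels is uniformly within $o(1)$ of the law obtained from two standard Gaussian vectors $G,G'$ with cross-covariance $0\preceq\Gamma\preceq\varrho I$. Let $f_a(G)$ indicate that the largest coordinate of $G$ has label $a$, so that $Ef_a=\nu_a$.

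Expand in Hermite polynomials in an eigenbasis of $\Gamma$ and apply the Cauchy–Schwarz inequality. This bounds $|\mathrm{Cov}(f_a(G),f_{a'}(G'))|$ by the largest value of $\mathrm{Cov}(f_a(G),f_a(G'))$ when $\Gamma=\varrho I$.

In that case, Gaussian hypercontractivity shows that both maxima occur at a given coordinate with probability at most $m^{-2/(1+\varrho)}$. By symmetry, a given pair of distinct coordinates has probability at most $1/\{m(m-1)\}$. The covariance is therefore at most $m^{-(1-\varrho)/(1+\varrho)}$. Given $\lambda>0$, a sufficiently large $m$ ensures, uniformly over $S\ne S'$,

$$P(a_t(S)=a)=\nu_a+o(1),\qquad P(a_t(S)=a,\ a_t(S')=a')\le(1+\lambda)\nu_a\nu_{a'}. \tag{B.5}$$

*Step 4: existence of a good subset.* Call row $t>m$ *low* for $S$ if $\|z_t\|^2<k-T^{0.6}$. This has probability at most $\exp(-cT^{0.2})$. Put

$$\Phi_S=\sum_{t>m}\big[(V_t-y_{a_t(S)})^2+T^21\{t\text{ is low for }S\}\big],\qquad\Phi=\min_{S\in\mathcal F}\Phi_S.$$

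Let $E_S$ be the event $\Phi_S\le T(\Delta_V(\alpha)+2\delta)$. It says that no row is low and that the labels lie in a set $\mathcal A$ not depending on $S$. Let $\pi$ be the probability of $\mathcal A$ under i.i.d. labels with law $\nu$.

Under $\prod_tQ(\cdot\mid V_t)$, (B.2) and the law of large numbers show that w.h.p. $\mathcal A$ occurs and the likelihood ratio is at most $2^{rT}$. Hence $\pi\ge2^{-rT-1}$. By (B.5),

$$P(E_S)=e^{o(T)}\pi,\qquad P(E_S\cap E_{S'})\le(1+\lambda)^T\pi^2.$$

Since $|\mathcal F|\pi\ge1/2$, the second moment inequality gives $P(\bigcup_SE_S)\ge e^{-2\lambda T}$ for large $T$.

Resample row $t$ and evaluate at the old minimiser. This gives $E'(\Phi^{(t)}-\Phi)_+^2\le C(1+V_t^4)$. So (B.1) holds with $v=C_0T$, where $C_0$ does not depend on $m$ or $\lambda$. Comparing the two probability bounds gives

$$E\Phi\le T\{\Delta_V(\alpha)+2\delta+3\sqrt{C_0\lambda}\}.$$

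Choose $\lambda$ small and use $\mathrm{Var}\,\Phi\le C_0T$. W.h.p. some $S\in\mathcal F$ has $\Phi_S\le T(\Delta_V(\alpha)+3\delta)$. This $S$ has no low row.

*Step 5: the kernel fit.* A fresh point has $\max_s|\langle z,z_s\rangle|>T^{0.6}$ with probability at most $\exp(-cT^{0.2})$. By halving and the rate in Lemma A.2, uniformly in $S$ only $O_p(T^{0.8})$ rows have $\max_{s\ne t}|\langle z_t,z_s\rangle|>T^{0.6}$. These rows and the hubs contribute $o_p(T)$ to the sum of squares.

For every other row, (B.3) shows that each hub is nearer than each non-hub, by at least $T^{0.7}/2$ in squared distance. The bandwidth is at most one, and all distances exceed one by Lemma A.3(b). Both kernels therefore put all but an exponentially small weight on the hubs, and the fitted values are bounded.

By Lemma A.5(b), for most of these rows the fit is $y_{a_t(S)}+o(1)$. The sum of squares is thus at most $\Phi_S+o_p(T)$. ∎

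*Proof of Theorem 2.1.* Lemma B.2 with $r=\alpha$ gives the lower bound. Lemma B.3, with $b$ nearly attaining the infimum, gives the upper bound. ∎

## APPENDIX C

Assumption 2.2 is now in force. We have $Y_t=\sum_{j\ge0}c_j\zeta_{t-j}$, with $c_0=1$ and $|c_j|\le C\varrho^j$ for some $\varrho<1$. This representation implies Assumption 2.1.

Also $Y_t-U_t^\tau b=\zeta_t+\xi$, where $\xi=U_t^\tau(\beta-b)$ is independent of $\zeta_t$. For any channel from $\zeta_t+\xi$ to $\hat V$,

$$I(\zeta_t;\hat V-\xi)\le I(\zeta_t;\hat V\mid\xi)\le I(\zeta_t+\xi;\hat V).$$

Consequently

$$\inf_b\Delta_{Y_t-U_t^\tau b}(r)=\Delta_\zeta(r). \tag{C.1}$$

For a given $D$, put $\bar\zeta_t=E(\zeta_t\mid X_{tD})$, $\varepsilon=\zeta-\bar\zeta$ and $g=W(D,h)\zeta-\bar\zeta$. If $D\supseteq D_0$, then $\varepsilon=e$ and $g_t$ is the leave-one-out error in estimating $\phi(x_t)$ when $\beta$ is known.

LEMMA C.1. *For either kernel, w.h.p., for all $D$ with $k\le T^{0.9}$ and all $h\in H_{TD}$,*

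$$T\,\mathrm{CV1}(D,h)\ge\|\varepsilon\|^2+c\|g\|^2/\log^2T-C|D|\log^3T.$$

*Proof.* Put $u=C|D|\log T$, with $C$ large enough for all union bounds below.

We first bound the weight given to neighbours in time. For a fixed lag $j\ne0$, split the pairs $(t,t+j)$ into four classes, each consisting of at most $\lceil T/4\rceil$ disjoint pairs. Given the unordered rows of $X$, their order is uniformly random. Reveal the pairs of one class in turn. Each $W_{t,t+j}$ has conditional mean at most $3/T$, so the exponential of their sum has bounded expectation. A union bound gives, w.h.p.,

$$\sum_{t,s}W_{ts}\varrho^{|t-s|}\le Cu\quad\text{for all }(D,h). \tag{C.2}$$

Now condition on $(X_{tD})_{1\le t\le T}$ and $(\zeta_t)_{t\le0}$. The $\varepsilon_t$ are independent, centred and uniformly sub-Gaussian, because $\phi$ is Lipschitz. Write $U=\bar U+\Xi$, where $\bar U$ is the conditional mean.

For a unit vector $\theta=(\theta_0,\theta_1)$, let $V=\theta_0\zeta+U\theta_1$, with conditional mean $\bar V$. Then $V-\bar V=B\varepsilon$, where $B$ is lower triangular and $|B_{ts}|\le C\varrho^{t-s}$. With $g^\theta=WV-\bar V$,

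$$\|(I-W)V\|^2=\|B\varepsilon\|^2-2\langle\varepsilon,B^\tau g^\theta\rangle+\|g^\theta\|^2.$$

The vector $B^\tau g^\theta$ is affine in $\varepsilon$, with matrix $M=B^\tau WB$. This matrix has bounded absolute row sums, and $\sum_t|M_{tt}|\le Cu$ by (C.2). Apply Lemma A.1(ii) to its rescaled off-diagonal part with a small $\lambda$. Bound the diagonal part using $\max|\varepsilon_t|\le C\log T$. We obtain

$$2|\langle\varepsilon,B^\tau g^\theta\rangle|\le\tfrac12\|g^\theta\|^2+Cu\log^2T.$$

A net of mesh $T^{-2}$ makes this uniform in $\theta$. By homogeneity, for all $v=\beta-b$,

$$\|(I-W)(Y-Ub)\|^2\ge\|\varepsilon+\Xi v\|^2+\tfrac12\|g+(WU-\bar U)v\|^2-C(1+\|v\|^2)|D|\log^3T.$$

The matrix $\Xi^\tau\Xi/T$ converges to the positive definite autocovariance matrix of an autoregression, and $\Xi^\tau\varepsilon=O_p(\sqrt T)$ is a martingale. Both depend on $D$ only through $D\cap D_0$. Hence

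$$\|\varepsilon+\Xi v\|^2\ge\|\varepsilon\|^2+cT\|v\|^2-O_p(1).$$

Finally, $\|(WU-\bar U)v\|\le C\|v\|\sqrt T\log T$. Minimising over $\|v\|$ proves the lemma. ∎

LEMMA C.2. *Let $h_0=T^{-1/(4+d)}$. For either kernel, w.h.p.,*

$$T\,\mathrm{CV1}(D_0,h_0)\le\|e\|^2+T^{d/(4+d)}\log^CT.$$

*Proof.* Scale the kernel to equal one at the origin. Given $x_t=x$ with $\|x\|\le\log T$, the denominator of the kernel average has mean $\nu(x)\asymp Th_0^df(x)$, where $f$ is the standard Gaussian density. By Taylor expansion and symmetry, the numerator of $g_t$ has mean $O(h_0^2\nu(x)\log T)$.

If $\nu(x_t)\ge\log^4T$, Bernstein's inequality shows that the denominator is at least $\nu(x_t)/2$. It also puts the numerator within $\nu(x_t)^{1/2}\log^2T$ of its mean. Otherwise we use $|g_t|\le C\log T$. Thus w.h.p., for all $t$,

$$g_t^2\le\{h_0^4+1/\nu(x_t)\}\log^CT.$$

Since $E[1\{\|x_t\|\le\log T\}/\nu(x_t)]\le C\log^dT/(Th_0^d)$, we get $\|g\|^2\le T^{d/(4+d)}\log^CT$ w.h.p. Take $b=\beta$ and apply (A.2). ∎

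The next lemma uses Corollary 2.4 of Rudelson and Vershynin (2013). For the errors $e_t$, a fixed matrix $W$ and a fixed vector $a$, it gives

$$P(\|a+We\|\le\sigma\|W\|_F/2)\le2\exp(-c\|W\|_F^2/\|W\|^2). \tag{C.3}$$

LEMMA C.3. *Use the uniform kernel, and fix $a$ with $4/(5+d)<a<4/(4+d)$. There is a $k_0$ such that w.h.p., for all $D\supsetneq D_0$ and $h\in H_{TD}$,*

$$\|g\|^2\ge\begin{cases}cT^{1-a},&k<k_0,\\ T^{1-\min(a,\,0.05)},&k_0\le k\le T^{0.9}.\end{cases}$$

*Proof.* Choose $\gamma>0$ with $11\gamma\le\min(a,0.05)$. Put $\delta=\gamma/\{3(d+2)\}$ and $\eta=T^{-3\delta}$, and take $k_0$ as in Lemma A.3. There are $e^{o(T)}$ pairs $(D,h)$ to consider. Let $\mu$ be the standard Gaussian law on $R^d$.

*Step 1: a lower bound on the bias.* Put $\psi_r(x)=\int_{\|y-x\|\le r}\{\phi(y)-\phi(x)\}\mu(dy)$ and $\bar r=\min(r,1)$. Taylor expansion for $r\le1$, and the Lipschitz property for $r>1$, give $|\psi_r(x)|\le C(1+\|x\|)\bar r^{d+2}$. By symmetry, and because $\phi$ is not constant,

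$$-\int\phi\,\psi_r\,d\mu=\tfrac12\iint_{\|x-y\|\le r}\{\phi(x)-\phi(y)\}^2\mu(dx)\mu(dy)\ge c\bar r^{d+2}.$$

Condition on $Z$ and fix $t$. Put $r_s^2=(h^2-\|z_t-z_s\|^2)_+$ and $M_j=\sum_{s\ne t}\bar r_s^{\,j}$. When the window is nonempty,

$$g_t=\frac{\sum_{s\ne t}1\{\|x_s-x_t\|\le r_s\}\{\zeta_s-\phi(x_t)\}}{\sum_{s\ne t}1\{\|x_s-x_t\|\le r_s\}}.$$

Given $x_t$, the numerator has mean $\Psi(x_t)=\sum_s\psi_{r_s}(x_t)$. The two bounds on $\psi_r$ imply that $|\Psi|\ge cM_{d+2}$ on a set $G_t\subseteq\{\|x\|\le C\}$ with $\mu(G_t)\ge c$.

Suppose $x_t\in G_t$. By Bernstein's inequality, the numerator has absolute value at least $cM_{d+2}/2$ and the denominator is at most $CM_d$, except with probability $C\exp(-cM_{d+2}^2/M_d)$. This can be summed over $t,D,h$ whenever

$$M_{d+2}^2/M_d\ge k\log^2T. \tag{C.4}$$

Let $\mathcal R$ be a set of at least $cT$ rows satisfying (C.4), determined by $Z,D,h$. A fixed fraction of them have $x_t\in G_t$, except with probability $e^{-cT}$. Hence w.h.p.

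$$\|g\|^2\ge cT\min_{t\in\mathcal R}(M_{d+2}/M_d)^2. \tag{C.5}$$

*Step 2: $k<k_0$.* Put $\bar h=\min(h,1)$, and suppose first that $T\bar h^{d+k}\ge T^a$. A fixed fraction of the rows have $\|z_t\|\le1$. For these, binomial bounds give $M_d\le CT\bar h^{d+k}$ and $M_{d+2}\ge cT\bar h^{d+k+2}$. Since $k\ge1$ and $a>4/(5+d)$,

$$\bar h^4\ge T^{-4(1-a)/(d+1)}\ge T^{-a+c}.$$

Thus (C.4) holds, and (C.5) gives $\|g\|^2\ge T^{1-a}$.

Suppose instead that $T\bar h^{d+k}<T^a$. W.h.p. every window has at most $CT^a$ points, so $\|W\|_F^2\ge cT^{1-a}$.

The column sums of $W$ are bounded. Indeed, cover the ball of radius $h$ about $X_{sD}$ by boundedly many sets of diameter $h$. The rows in any one set give $s$ a total weight of at most one. Also, in bounded dimension a point is the nearest neighbour of boundedly many others. Hence $\|W\|\le C$, and (C.3) gives $\|g\|^2\ge cT^{1-a}$.

From now on $k\ge k_0$. Call row $t$ *crowded* if $n_t(h^2)\ge T^{3\gamma}$. By Lemmas A.3(c) and A.4(a), for any subfamily of points and any offsets, a fresh $z$ satisfies

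$$P(k_0\text{ of the numbers }o_s+\|z-z_s\|^2\text{ are within }\eta\text{ of their minimum})\le CT^{-\delta}\log^2T. \tag{C.6}$$

*Step 3: at least half the rows are crowded, and $k\le T^\gamma$.* For a fresh $z$, write $n=n(h^2)$ and $n'=n(h^2-\eta)$. Let $\mathcal E$ be the event $n\ge\frac14(1+n')\log T$.

Independently of $z$, choose $i$ uniformly from $\{1,\dots,\lceil\log_2T\rceil+2\}$, and keep each point with probability $2^{-i}$. On $\mathcal E$, the following occur together with probability at least $c/\log T$:

- $2(1+n')\le2^i<4(1+n')$;
- none of the $n'$ inner points is kept;
- at least $k_0$ of the other $n-n'$ points are kept.

The retained points then exhibit the event in (C.6). Hence $P(\mathcal E)\le CT^{-\delta}\log^3T\to0$.

By halving, most rows have $n_t(h^2)<\frac12\{1+n_t(h^2-\eta)\}\log T$. For crowded rows with this property,

$$M_d\le n_t(h^2),\qquad M_{d+2}\ge n_t(h^2)\,\eta^{(d+2)/2}/\log T.$$

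Since $\eta^{d+2}=T^{-\gamma}$, condition (C.4) holds. Then (C.5) gives $\|g\|^2\ge cT^{1-\gamma}/\log^2T$.

*Step 4: at least half the rows are crowded, and $k>T^\gamma$.* Let $\mathcal R$ be the set of crowded rows satisfying (A.3). It is determined by $Z$ and w.h.p. has at least $T/3$ elements. On these rows, $W(D,h)\zeta$ and $W(S,h)\zeta$ differ by at most $Ck^{-1/4}\log T=o(1)$.

Condition on $Z$, $e$ and $(x_t)_{t\notin\mathcal R}$. Apply (A.2) to the principal submatrix of $W(S,h)$ on $\mathcal R$, with noise variables $\phi(x_t)-E\phi(x_t)$ and $u=CT^{0.9}\log T$. Their squares sum to at least $cT$, except with probability $e^{-cT}$. Therefore

$$\sum_{t\in\mathcal R}\{\phi(x_t)-(W(S,h)\zeta)_t\}^2\ge cT,$$

and so $\|g\|^2\ge cT$.

*Step 5: at least half the rows are not crowded.* Choose a cube $\mathcal Q$ on which $|\partial_1\phi|\ge c$. We apply Lemma A.2 with $R_t=(X_t,e_t)$ and $T_v=\lceil T^{0.95}\rceil$. Let $\hat\phi_J$ be the kernel average of the $\zeta_s$, $s\in J$. For a fresh $(x,z)$, consider the event

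$$n(h^2)<T^{3\gamma},\qquad x\in\mathcal Q,\qquad|\hat\phi_J(x,z)-\phi(x)|\le T^{-5\gamma}. \tag{C.7}$$

We claim that it has probability $o(1)$ when the rows in $J$ satisfy Lemma A.3 and $\|x_s\|\le\log T$.

Fix the last $d-1$ coordinates of $x$. Cut the range of the first coordinate into intervals of length of order $\eta/\log^2T$. On one interval, each $\|x-x_s\|^2$ varies by at most $\eta/2$. By (C.6), outside a set of $z$ of probability $o(1)$, the nearest neighbour takes fewer than $k_0$ values on that interval.

If $n(h^2)<T^{3\gamma}$, the content of the window changes at no more than $2T^{3\gamma}$ positions. So $\hat\phi_J$ takes $O(T^{3\gamma})$ values on the interval. Each value is within $T^{-5\gamma}$ of $\phi$ on a length $O(T^{-5\gamma})$. Together these lengths form a fraction $O(T^{-2\gamma}\eta^{-1}\log^2T)=o(1)$ of the interval. This proves the claim.

For an uncrowded row $t$, a random $F\ni t$ meets its neighbours with probability $O(T^{3\gamma-0.05})=o(1)$. Otherwise $\hat\phi_J(x_t,z_t)$ is its leave-one-out fit. By Lemma A.2, only $o_p(T)$ uncrowded rows have both $x_t\in\mathcal Q$ and $|g_t|\le T^{-5\gamma}$.

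Crowding depends only on $Z$. Hence at least $cT$ uncrowded rows have $x_t\in\mathcal Q$, except with probability $e^{-cT}$. It follows that $\|g\|^2\ge cT^{1-10\gamma}$.

Steps 3–5 cover all cases with $k\ge k_0$, and each gives $\|g\|^2\ge T^{1-11\gamma}$. ∎

*Proof of Theorem 2.2.* By Lemmas C.1 and C.2, the smallest score among subsets with $k<T^{0.9}$ tends to $\sigma^2$. Among those that omit an element of $D_0$, it exceeds $\sigma^2+c$ w.h.p., because then $E\varepsilon_t^2>\sigma^2$.

By Lemma B.2 and (C.1), all other subsets score at least $\Delta_\zeta(\alpha)-o_p(1)$. When $\alpha>0$, Lemma B.3 shows that this value is attained in the limit. The first assertion follows.

(i) Here $\Delta_\zeta(\alpha)>\sigma^2$. So w.h.p. $\hat D\supseteq D_0$ and $|\hat D\setminus D_0|<T^{0.9}$, for either kernel.

For the uniform kernel, Lemmas C.1 and C.3 show that every remaining $D\ne D_0$ has

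$$T\,\mathrm{CV1}(D,h)\ge\|e\|^2+cT^{1-a}/\log^2T.$$

Since $1-a>d/(4+d)$, this exceeds the bound in Lemma C.2. Thus $\hat D=D_0$ w.h.p.

(ii) Here $\Delta_\zeta(\alpha)<\sigma^2$, so w.h.p. $|\hat D\setminus D_0|\ge T^{0.9}$. The subsets with $||D|/q-1/2|>\epsilon$ number at most $2^{rT}$ for some $r<\alpha$. By Lemma B.2, the large ones among them score at least $\Delta_\zeta(r)-o_p(1)$. Since $\Delta_\zeta(r)>\Delta_\zeta(\alpha)$, we obtain $|\hat D|/q\to_p1/2$.

Lemma B.2 and (A.1) also give $\hat\beta=O_p(1)$. Given the sample, $z_{T+1}$ is a fresh point. By Lemma A.4, it has the two properties of Lemma A.5 with probability $1-o(1)$.

When it does, and $\|x_{T+1}\|\le\log T$, the argument of Lemma A.5(c) applies. It puts $\hat Y_{T+1}$ uniformly within $o_p(1)$ of a function of the sample and $z_{T+1}$ alone. The pair $(x_{T+1},\zeta_{T+1})$ is independent of both. The conditional mean squared error is therefore at least $\mathrm{Var}\,\zeta_t-o_p(1)$. ∎

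For Remark 2.2, apply Lemma B.2 with $r=0$ in the proof of (i).

*Proof of Corollary 2.1.* If $E(\zeta_t-\hat V)^2\le\sigma^2$, Shannon's lower bound gives

$$I(\zeta_t;\hat V)\ge\mathsf h(\zeta_t)-\tfrac12\log_2(2\pi e\sigma^2),$$

where $\mathsf h$ is differential entropy. For normal errors, equality holds at $\hat V=\phi(x_t)$. Thus $\alpha_*=I(X_t;\zeta_t)$. The pair $(X_t,\zeta_t)$ is independent of the past, so this is the stated conditional information. ∎

*Proof for Example 3.3.* For $D_0$, the rows with $|x_t|\le1$ give $\|W\|_F^2\ge cT^{1/5}$ w.h.p. The inequality of Carbery and Wright (2001) states that a nonnegative quadratic polynomial in Gaussian variables falls below $\epsilon$ times its mean with probability $O(\sqrt\epsilon)$. Hence $\|g\|^2\ge T^{0.19}$ w.h.p., and Lemma C.1 gives $T\,\mathrm{CV1}(D_0,h_0)\ge\|e\|^2+T^{0.18}$.

Put $k=\lceil\log^2T\rceil$ and $h=T^{-1/(5+k)}$, so that $h\to1$. For each pair of rows $(l,l')$, let $S$ consist of the first $k$ noise columns with $|Z_{lj}|\le0.1$ and $|Z_{lj}-Z_{l'j}|\le T^{-1/2}$. W.h.p. these sets exist. They depend only on $Z$, so (A.2) holds for all pairs with $u=C\log T$.

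W.h.p. there is a pair with $(x_l,Y_l)$ and $(x_{l'},Y_{l'})$ within $T^{-0.45}$ of $(h^2,1)$ and $(-h^2,-1)$ respectively. Take $D=D_0\cup S$ for this pair.

For all distinct $t,s\notin\{l,l'\}$, w.h.p. $\|z_t-z_l\|^2\le1.2k$, $\|z_t-z_s\|^2\ge1.8k$ and $|x_t-x_s|^2=O(\log T)$. Thus $l$ and $l'$ receive all but $O(1/T)$ of the weight in row $t$. The logarithm of the ratio of their weights is $2x_t+O(T^{-0.45}\log T)$, so the fit is $\tanh x_t+O(T^{-0.45}\log T)$.

Hence $\|g\|^2\le T^{0.11}$, and (A.2) gives $T\,\mathrm{CV1}(D,h)\le\|e\|^2+T^{0.12}$. This is below the score of $D_0$. ∎
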